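\documentclass{amsart}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Optimal black-box shooting]{Optimal black-box shooting for parabolic problems with unknown heat source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stationary heat source can be recovered from the temperature at time $T$ by shooting, that is, by repeated forward solves. For a symmetric operator $A\ge\lambda>0$, the standard iteration and its Chebyshev acceleration need of order $\ln(1/\eta)$ solves to reach the tolerance $\eta$ of the solver. We determine how far this can be improved when the solver is a black box that returns the whole trajectory with relative error at most $\eta$. As $\eta\to0$ with $\lambda T$ fixed, the optimal number of consecutive solves for the missing initial value is asymptotic to $\sqrt{\pi\ln(1/\eta)/(8\lambda T)}$. For the source itself, given also the product of $A$ with the data, we find the exact constant as well. Here $(1+o(1))\sqrt{\ln(1/\eta)/8}$ solves suffice however small $\lambda T$ is. The upper bounds come from an explicit filter applied to the trajectories. The lower bounds hold for adaptive, randomized and parallel methods, in the worst case over matrices of all sizes and over all solvers that meet the tolerance.
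\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Inverse problems for evolution equations are often solved with a program written for the direct problem. One guesses the missing data, runs the program, and corrects the guess. The cost is then measured by the number of runs that must be made one after another. For the theory of such inverse problems, see \cite{POV}.

We consider the problem studied by Arjmand and Ashyraliyev \cite{AA}: find $\{p,u\}$ such that
\begin{equation}\label{eq:pde}
\left\{
\begin{array}{l}
\partial_t u-\nabla\cdot(a(x)\nabla u)=f(t,x)+p(x)\quad\text{in }(0,T)\times K,\\[1mm]
u=0\ \text{ on }\partial K,\qquad u(0,\cdot)=0,\qquad u(T,\cdot)=\varphi,
\end{array}
\right.
\end{equation}
where $K=(0,1)^d$. After discretization in space, the elliptic operator becomes a symmetric positive definite matrix $A$. The function $v=u-A^{-1}p$ solves the non-local problem
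\begin{equation}\label{eq:nonlocal}
v'+Av=f,\qquad v(0)=v(T)-\varphi .
\end{equation}
With $b(z)=(1-e^{-z})^{-1}$ and $g=\varphi-\int_0^Te^{-(T-t)A}f(t)\,dt$, this gives
\begin{equation}\label{eq:formula}
v(0)=-b(TA)g,\qquad p=b(TA)Ag .
\end{equation}
The case $\varphi=0$ of \eqref{eq:nonlocal} is the time-periodic problem.

Numerical methods for \eqref{eq:formula} are of two kinds. The first kind needs more than a forward solver. It includes the Arnoldi approximations of \cite{AA}, expansions over the poles of $b$ \cite{BEG,AG}, and multigrid \cite{Hackbusch}. The second kind is shooting. If $A\ge\lambda>0$, the fixed point iteration gains a factor $e^{-\lambda T}$ per forward solve; see \cite[Lemma 1]{AA}, and \cite{Vab} for related iterations. Chebyshev acceleration improves this factor, but the convergence remains geometric. For methods that see only the end point of each trajectory, the limits are those known for linear systems accessed through matrix-vector products \cite{Nemirovsky,DEM}.

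A forward solver, however, produces the whole trajectory. If it were exact, one solve would determine \eqref{eq:formula}, because $t\mapsto e^{-tA}g$ is analytic. The limit of shooting must therefore depend on the tolerance $\eta$ of the solver, and the aim of this article is to find it. We treat the solver as a black box, assume that only the bound $\lambda$ is known about $A$, and put $L=\ln(1/\eta)$. Theorems \ref{thm:upper} and \ref{thm:lower} show that, as $\eta\to0$ with $\lambda T$ fixed, the best worst-case error after $n$ consecutive solves is of order
\[
\eta+e^{-(1+o(1))\,n\gamma},\qquad\text{uniformly in }n\ge1 .
\]
Here $\gamma=\gamma_0$ for computing $v(0)$ from $g$, and $\gamma=\gamma_1$ for computing $p$ from $g$ and $Ag$, where
\begin{equation}\label{eq:gamma}
\gamma_0=\sqrt{\frac{8L}{\pi}}\,\sqrt{\lambda T},\qquad
\gamma_1=\sqrt{\frac{8L}{\pi}}\,\Re\sqrt{\lambda T+2\pi i}\ \ge\ \sqrt{8L}.
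\end{equation}
Thus the $L/(\lambda T)$ solves of the iteration in \cite{AA} can be replaced by a multiple of $\sqrt L$, and the multiple is determined exactly. Moreover, the slowdown as $\lambda T\to0$ is unavoidable for $v(0)$ but absent for $p$. It is caused by the detour through \eqref{eq:nonlocal}.

Several ingredients have a history. Solvers with bounded errors are standard in information-based complexity \cite{Plaskota}. The harmonic measure $\frac2\pi\arcsin(T/t)$, which lies behind Lemmas \ref{lem:filter} and \ref{lem:growth}, governs the extrapolation of one completely monotone function in the work of Brown and Grabovsky \cite{BG}; see also \cite{Trefethen}. Hiding a chain of subspaces by a random rotation is a technique from optimization \cite{WS,CDHS}. The main new step is the construction of the chain in Lemma \ref{lem:chain}. In effect, it shows that $n$ adaptive solves of length $T$ and tolerance $\eta$ are worth no more than one solve of length $nT$ and tolerance about $\eta^n$. We know of no earlier bound, upper or lower, of order $\sqrt L$ for this problem.

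The article is organized as follows. Section \ref{sec:prelim} defines the model, and Section \ref{sec:standard} recalls the standard methods. Section \ref{sec:upper} presents the filtered shooting method and its analysis. Section \ref{sec:lower} proves the lower bound. Section \ref{sec:fd} applies both to finite difference discretizations of \eqref{eq:pde}.

\section{Preliminaries}\label{sec:prelim}

We collect here the notation, the model of computation, and three elementary facts.

\begin{itemize}
\item Until Section \ref{sec:fd} we rescale time so that $T=1$. Thus $A\in\R^{D\times D}$ stands for $TA$. It is symmetric and positive definite, with eigenvalues at least $\Lambda=\lambda T$. Norms are Euclidean, and $B^*$ is the transpose of $B$.

\item The poles of $b$ are $\zeta_j=2\pi ij$, $j\in\mathbb Z$. The function $c(z)=b(z)-1/z$ satisfies $0<c(z)<1$ for $z>0$.

\item We treat two problems, indexed by $q\in\{0,1\}$. In both, the vector $w_q=A^qb(A)g$ is sought. In \emph{Problem 0} (the initial value), $\Lambda>0$ and we are given $g$ with $\|g\|\le1$. In \emph{Problem 1} (the source), $\Lambda\ge0$ and we are given $g$ and $Ag$ with $\|g\|+\|Ag\|\le1$. Note that $\|w_0\|\le b(\Lambda)$, and that $w_1=g+c(A)Ag$ has norm at most $1$.

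\item A \emph{shot} with initial value $\alpha\in\R^D$ and source $\beta\in L^1(0,1;\R^D)$ returns a continuous function $y$ such that, for $0\le t\le1$,
\begin{equation}\label{eq:tol}
\Big\|y(t)-e^{-tA}\alpha-\int_0^te^{-(t-s)A}\beta(s)\,ds\Big\|\le\eta\big(\|\alpha\|+\|\beta\|_{L^1}\big).
\end{equation}
Any rule for answering that obeys \eqref{eq:tol} is an admissible \emph{solver}. The rule may change from one call to the next. To \emph{shoot from $\alpha$} means to take $\beta=0$.

\item A \emph{method with $n$ rounds} knows $D$, $\Lambda$, $\eta$ and the data. In each round it makes at most $P$ shots, where $P$ is arbitrary but independent of $D$. The inputs of the shots and the final output are arbitrary measurable functions of the data, the answers from earlier rounds, and a random seed. The error of the method is the supremum, over $D$, $A$, the data and the solver, of the expected distance from the output to $w_q$. We denote by $\mathcal E_q(n,\eta)$ the infimum of this error over all such methods.

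\item The symbol $o(1)$ refers to $\eta\to0$ with $\Lambda$ fixed. We call a quantity \emph{negligible} if it is $O(e^{-C\sqrt L})$ for every $C$.

\item For a complex measure or a function $\mu$, put $\hat\mu(z)=\int e^{-tz}\,d\mu(t)$. We call the total variation of $\mu$ the \emph{weight} of $\hat\mu$. If $\mu$ is supported in $[0,1]$, we call $F=\hat\mu$ a \emph{filter} and write $F\{y\}=\int y(t)\,d\mu(t)$. Filters have the following properties.
\begin{itemize}
\item[F1.] If $y$ is a shot from $\alpha$ and $F$ has weight $W$, then $\|F\{y\}-F(A)\alpha\|\le\eta W\|\alpha\|$.
\item[F2.] If $\Re\zeta=0$, then $F^\zeta(z):=(F(\zeta)-F(z))/(z-\zeta)$ is a filter whose weight is at most that of $F$.
\item[F3.] If $F(\zeta)\ne0$ and $k\ge1$, then
\[
\frac1{z-\zeta}=\sum_{l=0}^{k-1}\frac{F^\zeta(z)F(z)^l}{F(\zeta)^{l+1}}+\frac{F(z)^k}{F(\zeta)^k(z-\zeta)} .
\]
\end{itemize}
{\bf Proof of F1--F3.} F1 follows by integrating \eqref{eq:tol}. For F2, write $F^\zeta(z)=\int\!\int_0^te^{-sz}e^{-(t-s)\zeta}\,ds\,d\mu(t)$. The sum in F3 telescopes.
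\end{itemize}

\section{Standard shooting methods}\label{sec:standard}

With an exact solver, the iteration of \cite{AA} is, up to sign, $w\leftarrow g+e^{-A}w$. Its error contracts by $e^{-\Lambda}$, so accuracy $\eta$ takes about $L/\Lambda$ shots. It is Richardson's iteration for the system $(I-e^{-A})w=g$, whose spectrum lies in $[1-e^{-\Lambda},1]$. Chebyshev's iteration for this system has the convergence factor
\[
\frac{1-\sqrt{1-e^{-\Lambda}}}{1+\sqrt{1-e^{-\Lambda}}}.
\]
The number of shots is again proportional to $L$, with a constant that blows up as $\Lambda\to0$. Both methods discard $y(t)$ for $t<1$.

\section{Filtered shooting}\label{sec:upper}

By F1 and F3, we want a filter of weight slightly below $1/\eta$ that is small on the spectrum and large at the poles of $b$. We use
\begin{equation}\label{eq:Psi}
\Psi_\nu(z)=\frac{e^{\pi\nu/2}}{2\pi}\int_{-\infty}^\infty e^{-z\sech s}\cos(\nu s)\sech s\,ds .
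\end{equation}
This is a filter with a real measure and weight at most $e^{\pi\nu/2}$. In this section we take
\[
\nu=\frac2\pi\big(L-L^{3/4}\big),\qquad R(z)=\frac{\Psi_\nu(z-\Lambda)}{3\nu}.
\]
Then $\eta$ times the weight of $R$ is negligible.

\subsection{The method}
Fix integers $k,J\ge1$, and let $G$ be the filter constructed in Lemma \ref{lem:poles} below. Starting from $w=0$, repeat the following cycle.

{\bf Step 1.} Shoot from $w$ to obtain $y$, and form the residuals
\[
r=A^qg-w+y(1),\qquad r'=g-\int_0^1y(t)\,dt .
\]
In the first cycle $y=0$, and no shot is needed.

{\bf Step 2.} Put $r_0=r$. For $l=0,\dots,k-1$, shoot from $r_l$ to obtain $y_l$, and put $r_{l+1}=R\{y_l\}$.

{\bf Step 3.} Replace $w$ by $w+q\,r'+\Re\Delta$, where
\[
\Delta=G\{y_0\}+\sum_{q\le|j|\le J}\ \sum_{l=0}^{k-1}\frac{R^{\zeta_j}\{y_l\}}{R(\zeta_j)^{l+1}} .
\]

In Problem 1 the pole $\zeta_0=0$ is left out of the sum, because $r'$ supplies its contribution. This is why the source is cheaper than the initial value.

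\subsection{Analysis}
The main result is Theorem \ref{thm:upper}. We first need two lemmas.

\begin{lem}\label{lem:filter}
For $\nu\ge1$ and $z\ge0$ we have $|\Psi_\nu(z)|\le3\nu$. For fixed $\xi\neq0$ with $\Re\xi\ge0$,
\[
\ln|\Psi_\nu(-\xi)|=2\sqrt\nu\,\Re\sqrt\xi+O(\ln\nu),\qquad\nu\to\infty .
\]
\end{lem}

\begin{proof}
By symmetry we may replace $\cos(\nu s)$ by $e^{i\nu s}$ in \eqref{eq:Psi}. Move the path to $\Im s=\pi/2-1/\nu$. On this line
\[
\Re\cosh s=\cosh(\Re s)\sin(1/\nu)\ge\frac{2}{\pi\nu}\cosh(\Re s).
\]
In particular $\Re\sech s>0$. For $z\ge0$ we obtain $|\Psi_\nu(z)|\le\frac e{2\pi}\cdot\frac{\pi\nu}2\cdot\pi\le3\nu$.

For $z=-\xi$, move the path to $\Im s=\pi$, where the integral contributes $O(e^{-\pi\nu/2})$. The only singularity crossed is $s=i\pi/2$. The substitution $s=i(\pi/2-\omega)$ gives
\[
\Psi_\nu(-\xi)=\frac1{2\pi i}\oint e^{\nu\omega+\xi/\sin\omega}\,\frac{d\omega}{\sin\omega}+O(e^{-\pi\nu/2}),
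\]
with a small circle around $0$. Take $\omega=\sqrt{\xi/\nu}\,e^{i\vartheta}$. Then $\nu\omega+\xi/\omega=2\sqrt{\nu\xi}\cos\vartheta$, and replacing $\sin\omega$ by $\omega$ changes the integrand by a factor $1+O(\nu^{-1/2})$. In terms of the modified Bessel function $I_0$,
\[
\Psi_\nu(-\xi)=I_0\big(2\sqrt{\nu\xi}\big)+O\Big(\nu^{-1/2}I_0\big(2\Re\sqrt{\nu\xi}\big)\Big).
\]
The claim follows since $I_0(Z)\sim e^Z/\sqrt{2\pi Z}$ for $|\arg Z|\le\pi/4$.
\end{proof}

The next lemma shows that one shot accounts for all but finitely many poles.

\begin{lem}\label{lem:poles}
Fix $J\ge1$. For small $\eta$ there is a filter $G$ of weight $O(Le^{\pi\nu/2})$ such that
\[
\sup_{z>0}\Big|b(z)-\sum_{|j|\le J}\frac1{z-\zeta_j}-G(z)\Big|\le e^{-\sqrt{JL}} .
\]
\end{lem}

\begin{proof}
Let $m=\lceil L\rceil$, and let $\Theta$ be the distribution function of a sum of $m$ independent variables, each uniform on $[0,1/m]$. Then $\Theta=0$ on $(-\infty,0]$, $\Theta=1$ on $[1,\infty)$, and
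\[
\hat\Theta(z):=\int_0^\infty\Theta(t)e^{-tz}\,dt=\frac1z\Big(\frac{1-e^{-z/m}}{z/m}\Big)^m
=\frac1z-\int_0^1(1-\Theta(t))e^{-tz}\,dt
\]
for $\Re z>0$. Poisson's summation formula for $t\mapsto\Theta(t)e^{-tz}$ gives
\[
b(z)=1+\sum_{j\in\mathbb Z}\hat\Theta(z-\zeta_j),\qquad z>0 .
\]
We have $|\hat\Theta(z-\zeta_j)|\le(2\pi|j|)^{-1}(m/(\pi|j|))^m$, so the terms with $|j|>m$ sum to at most $\pi^{-m}$. Each other term equals $1/(z-\zeta_j)$ plus a filter of weight at most $1$. The constant $1$ is a filter too.

For $J<|j|\le m$, apply F3 with $k=1$ to the filter $F_j(z)=\Psi_\nu(Jz/|j|)$. By Lemma \ref{lem:filter}, $|F_j|\le3\nu$ on $[0,\infty)$ and
\[
|F_j(\zeta_j)|=|\Psi_\nu(2\pi iJ)|=e^{(1+o(1))\sqrt{8JL}} .
\]
Hence $1/(z-\zeta_j)$ differs by at most $3\nu/|\Psi_\nu(2\pi iJ)|$ from the filter $F_j^{\zeta_j}/F_j(\zeta_j)$, which has weight at most $e^{\pi\nu/2}$. Let $G$ be the sum of all the filters found. The total error is at most $\pi^{-m}+6m\nu/|\Psi_\nu(2\pi iJ)|$, which is below $e^{-\sqrt{JL}}$ for small $\eta$.
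\end{proof}

\begin{thm}\label{thm:upper}
Consider Problem $q$, with $\Lambda>0$ if $q=0$ and $\Lambda\ge0$ if $q=1$. There is a constant $C=C(\Lambda)$ such that, for every $\delta\in(0,1)$, all $\eta<\eta_0(\Lambda,\delta)$ and all $n\ge1$,
\[
\mathcal E_q(n,\eta)\le C\eta+e^{-(1-\delta)n\gamma_q}.
\]
The bound is achieved by filtered shooting, which is deterministic and makes one shot without source per round.
\end{thm}

\begin{proof}
Fix $k$, and choose $J$ with $\sqrt{JL}\ge k\gamma_q$. By \eqref{eq:gamma}, this choice does not depend on $\eta$.

Consider one cycle. Lemma \ref{lem:filter} gives $\|R(A)\|\le1$. Since $\Re\sqrt{\Lambda-\zeta_j}$ increases with $|j|$, it also gives
\[
|R(\zeta_j)|\ge e^{(1-o(1))\gamma_q},\qquad q\le|j|\le J .
\]
By F1 and F2, the vectors $r_l$, $R^{\zeta_j}\{y_l\}$ and $G\{y_0\}$ differ from $R(A)^lr$, $R^{\zeta_j}(A)R(A)^lr$ and $G(A)r$ by negligible multiples of $\|r\|$. Therefore F3 and Lemma \ref{lem:poles} yield
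\[
\|\Delta-b(A)r\|\le\kappa\|r\|\quad(q=0),\qquad \|\Delta-c(A)r\|\le\kappa\|r\|\quad(q=1),
\]
where $\kappa=e^{-(1-o(1))k\gamma_q}$ does not depend on $A$.

Let $\epsilon=w_q-w$ be the error before the cycle, and put $\bar r=(I-e^{-A})\epsilon$. Then $\|\bar r\|\le\|\epsilon\|$ and $\|r-\bar r\|\le\eta\|w\|$. For $q=1$ we have $A^{-1}\bar r=g-\int_0^1e^{-tA}w\,dt$, so also $\|r'-A^{-1}\bar r\|\le\eta\|w\|$. Now
\[
\epsilon=b(A)\bar r=A^{-1}\bar r+c(A)\bar r ,
\]
where $\|c(A)\|\le1$, and $\|b(A)\|\le b(\Lambda)$ if $q=0$. Using $\|w\|\le\|w_q\|+\|\epsilon\|$, we see that the error after the cycle is at most $(\kappa+C\eta)\|\epsilon\|+C\eta$. Thus $m$ cycles use $m(k+1)-1$ shots and, for small $\eta$, leave an error of at most
\[
C\eta+e^{-(1-o(1))mk\gamma_q},
\]
uniformly in $m\ge1$.

It remains to choose $k$ and $m$. Let $k_0=\lceil4/\delta\rceil$. For the finitely many $n\le k_0^2$, take $k=n$ and $m=1$. For $n>k_0^2$, take $k=k_0-1$ and $m=\lfloor n/k_0\rfloor$. In both cases at most $n$ shots are used, and $mk\ge(1-\delta/2)n$.
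\end{proof}

\section{A lower bound for all shooting methods}\label{sec:lower}

The main result of this section is Theorem \ref{thm:lower}. We first show that no combination of exact states on a time interval of length about $n$, with weight about $\eta^{-n}$, approximates $w_q$ at a rate better than $\gamma_q$. We then show that a solver can confine every method to such combinations.

Throughout, $0<\delta\le1/3$ is fixed. Constants may depend on $\Lambda$ and $\delta$, but not on $n$ or $\eta$.

\subsection{Approximation with bounded weight}

\begin{lem}\label{lem:growth}
For every integer $m\ge0$ there is $C_0=C_0(\delta,m)$ with the following property. Let $S\ge1$ and $\nu,\varepsilon>0$. Let $H(s)=\sum_{l=0}^ms^l\hat\mu_l(s)$, where the measures $\mu_l$ are supported in $[0,S-\delta]$ and their total variations sum to $W$. Suppose that
\[
\int_0^\infty|H(s)|e^{-\delta s}\,ds\le\varepsilon,\qquad C_0S^{m+1}W\le\varepsilon\,e^{(\pi/2-\delta)\nu}.
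\]
Then, for $\Re\xi\ge0$ and $0<|\xi|\le\nu/(4S)$,
\[
|H(-\xi)|\le\varepsilon\sqrt{\frac{\nu S}{|\xi|}}\,
\exp\Big(2\sqrt{\nu S}\,\Re\sqrt\xi\ \Big(1+\frac{S|\xi|}{\nu}\Big)\Big).
\]
\end{lem}

\begin{proof}
For $\Re t\le0$ put
\[
\mathcal C(t)=\int_0^\infty e^{(t-\delta)s}H(s)\,ds=\sum_{l=0}^ml!\int\frac{d\mu_l(\tau)}{(\tau+\delta-t)^{l+1}} .
\]
Then $|\mathcal C(t)|\le\varepsilon$. The last expression continues $\mathcal C$ analytically to $\mathbb C\setminus[\delta,S]$, with $\mathcal C(\infty)=0$.

Substitute $t=S/\sin\omega$, where $0\le\Re\omega\le\pi/2-\delta$. Writing $\omega=\pi/2-\vartheta+i\omega_2$, we have for real $s$
\[
|\sin\omega-\cosh s|^2=(\cosh(\omega_2+s)-\cos\vartheta)(\cosh(\omega_2-s)-\cos\vartheta)\ge(1-\cos\delta)^2 .
\]
Hence, for $\tau\in[\delta,S]$,
\[
|t-\tau|=\frac{|t|\tau}{S}\Big|\sin\omega-\frac S\tau\Big|\ge\frac{|t|\,\delta(1-\cos\delta)}S .
\]
Also $|t-\tau|\ge\delta/2$ if $|t|\le\delta/2$. So $\dist(t,[\delta,S])\ge\delta^2(1-\cos\delta)/(2S)$, and for a suitable $C_0$ we have $|\mathcal C|\le C_0S^{m+1}W$ on the whole strip. The line $\Re\omega=0$ corresponds to imaginary $t$. By the three lines theorem,
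\begin{equation}\label{eq:threelines}
|\mathcal C(S/\sin\omega)|\le\varepsilon\,e^{\nu\Re\omega}.
\end{equation}

Let $\rho=\sqrt{\nu S/|\xi|}$, so that $\rho\ge2S$. The residue theorem gives
\[
e^{\delta\xi}H(-\xi)=-\frac1{2\pi i}\oint_{|t|=\rho}\mathcal C(t)e^{t\xi}\,dt .
\]
Put $X=2\sqrt{\nu S}\,\Re\sqrt\xi$, and note that $\rho|\xi|=\sqrt{\nu S|\xi|}\le X$. On the left half of the circle the integrand is therefore at most $\varepsilon e^X$. On the right half, $\omega=\arcsin(S/t)$ satisfies $0\le\Re\omega\le\pi/6$ and $|\omega-S/t|\le(S/\rho)^3$. Writing $t=\sqrt{\nu S/\xi}\,e^{i\vartheta}$, we find
\[
\Re(t\xi+\nu S/t)=X\cos\vartheta\le X,\qquad \nu(S/\rho)^3\le XS|\xi|/\nu .
\]
Together with \eqref{eq:threelines} and $|e^{\delta\xi}|\ge1$, this proves the lemma.
\end{proof}

Let $\chi$ be the hat function on $[0,\delta]$ with integral $1$, and put
\[
\hat\chi(z)=\Big(\frac{1-e^{-\delta z/2}}{\delta z/2}\Big)^2,\qquad \Omega(z)=z^q\hat\chi(z).
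\]
Then $\Omega$ is the transform of $\chi$ or of $\chi'$. Moreover $\Omega(\zeta_q)\ne0$, and $b\,\Omega$ is bounded and uniformly continuous on $(\Lambda,\infty)$. Let $\sigma$ be the probability measure $\delta e^{-\delta(z-\Lambda)}dz$ on $(\Lambda,\infty)$.

\begin{lem}\label{lem:approx}
For small $\eta$, all $n\ge1$, and all $\mu\in L^2(0,n+\delta)$ with $\|\mu\|_{L^2}\le(L/\eta)^n$,
\[
\|b\,\Omega-\hat\mu\|_{L^2(\sigma)}>e^{-(1+3\delta)n\gamma_q}.
\]
\end{lem}

\begin{proof}
Suppose the inequality fails. We remove the poles of $b$ in one of two ways. If $n\ge1/\delta$, put
\[
Z(z)=(1-e^{-z})\big(b\,\Omega-\hat\mu\big)(z)=\Omega(z)-(1-e^{-z})\hat\mu(z).
\]
Then $Z(\zeta_q)=\Omega(\zeta_q)$. If $n<1/\delta$, fix $J\ge1$ with $\sqrt{JL}\ge2\gamma_q/\delta$, take $G$ from Lemma \ref{lem:poles}, and put
\[
Z(z)=\Pi(z)\Big(\Omega(z)\Big(\sum_{|j|\le J}\frac1{z-\zeta_j}+G(z)\Big)-\hat\mu(z)\Big),\qquad
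\Pi(z)=\prod_{|j|\le J}(z-\zeta_j).
\]
Then $Z(\zeta_q)=\Pi'(\zeta_q)\Omega(\zeta_q)$. In both cases $|Z(\zeta_q)|$ is a positive constant.

We apply Lemma \ref{lem:growth} to $H(s)=Z(\Lambda+s)$, with
\[
S=(1+3\delta)n,\qquad\nu=\frac2\pi(1+\delta)nL,\qquad\xi=\Lambda-\zeta_q,\qquad\varepsilon=Ce^{-(1+3\delta)n\gamma_q}.
\]
In the first case $m=0$ and the measure is supported in $[0,n+1+\delta]$. In the second case $m=2J+1$ and the measures are supported in $[0,n+\delta]$. In each case the interval lies in $[0,S-\delta]$, and $W\le C\sqrt n\,(L/\eta)^n$.

The first hypothesis of Lemma \ref{lem:growth} follows from the Cauchy--Schwarz inequality. In the second case we use here that $\Pi\in L^2(\sigma)$ and $e^{-\sqrt{JL}}\le e^{-(1+3\delta)n\gamma_q}$. The second hypothesis holds for small $\eta$, because $\ln(C_0S^{m+1}W/\varepsilon)\le(1+o(1))nL$ uniformly in $n$, while $(1-2\delta/\pi)(1+\delta)>1$.

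Finally, $S|\xi|/\nu=O(1/L)$ and
\[
2\sqrt{\nu S}\,\Re\sqrt\xi=\sqrt{(1+\delta)(1+3\delta)}\;n\gamma_q\le(1+2\delta)n\gamma_q .
\]
Hence $|Z(\zeta_q)|=|H(-\xi)|\le Cn\sqrt L\,e^{-(\delta-o(1))n\gamma_q}$. This tends to zero with $\eta$, uniformly in $n$, which is a contradiction.
\end{proof}

\subsection{An almost invariant chain of subspaces}

\begin{lem}\label{lem:chain}
For small $\eta$ and every $n\ge1$, there are a diagonal matrix $A_0\in\R^{D_0\times D_0}$ with eigenvalues in $(\Lambda,\infty)$, a vector $g$ with $\|g\|+\|A_0g\|\le1$, and subspaces $V_0\subset V_1\subset\dots\subset V_n$ such that
\begin{itemize}
\item[(i)] $g\in V_0$ and $A_0g\in V_0$;
\item[(ii)] $\dist(e^{-tA_0}v,V_{j+1})\le\frac34\eta\|v\|$ for $v\in V_j$, $0\le j<n$ and $0\le t\le1$;
\item[(iii)] $\dist(A_0^qb(A_0)g,V_n)\ge e^{-(1+4\delta)n\gamma_q}$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{The matrix.} For fixed $\eta$ and $n$, the functions $|b\,\Omega-\hat\mu|^2$ in Lemma \ref{lem:approx} are uniformly bounded and equicontinuous. Their integrals therefore converge uniformly under weak convergence of probability measures. Choose a finitely supported probability measure $\sigma'$ on $(\Lambda,\infty)$ so close to $\sigma$ that Lemma \ref{lem:approx} holds for $\sigma'$ with half the right hand side. We also require that the Gram matrix of $\hat\chi(z)$ and $z\hat\chi(z)$ in $L^2(\sigma')$ be at least half of that in $L^2(\sigma)$, which is positive definite.

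Let $A_0$ have the atoms of $\sigma'$ on its diagonal, and let $g_0$ be the unit vector whose entries are the square roots of their masses. Then $\|F(A_0)g_0\|=\|F\|_{L^2(\sigma')}$ for every function $F$. Put
\[
g=c_0\,\hat\chi(A_0)g_0,\qquad c_0=(1+\|\chi'\|_{L^1})^{-1},
\]
so that $\|g\|+\|A_0g\|\le1$.

\emph{The chain.} On real functions, define
\[
\mathcal K_j:L^2(0,j+\delta)\to\R^{D_0},\qquad \mathcal K_j\mu=\hat\mu(A_0)g_0 .
\]
We construct the subspaces so that, with $M_j=M_0(8/\eta)^j$,
\begin{equation}\label{eq:cost}
\text{every }v\in V_j\text{ equals }\mathcal K_j\mu\text{ for some }\mu\text{ with }\|\mu\|_{L^2}\le M_j\|v\| .
\end{equation}
Let $V_0$ be the span of $\mathcal K_0\chi$ and $\mathcal K_0\chi'$. Then (i) holds. By the condition on the Gram matrix, \eqref{eq:cost} holds for $j=0$ with a constant $M_0=M_0(\Lambda,\delta)$.

Suppose that $V_j$ is constructed, and put $\theta=\eta/4$. Let $Y$ be spanned by the left singular vectors of $\mathcal K_{j+1}$ with singular values at least $\theta/M_j$, and let $P_Y$ be the orthogonal projection onto $Y$. If $v=\mathcal K_j\mu$ and $0\le t\le1$, then $e^{-tA_0}v=\mathcal K_{j+1}[\mu(\cdot-t)]$. Since $\|(I-P_Y)\mathcal K_{j+1}\|\le\theta/M_j$, it follows from \eqref{eq:cost} that
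\begin{equation}\label{eq:nearY}
\dist(e^{-tA_0}v,Y)\le\theta\|v\|,\qquad v\in V_j,\quad0\le t\le1 .
\end{equation}
The space $Y$ need not contain $V_j$, so we set
\[
V_{j+1}=V_j\oplus(Y\cap V_j^\perp).
\]
Each $y\in Y$ has a preimage under $\mathcal K_{j+1}$ of norm at most $M_j\|y\|/\theta$. The sum is orthogonal and $M_j+M_j/\theta\le M_{j+1}$, so \eqref{eq:cost} holds for $j+1$.

To prove (ii), note that $Y$ is the orthogonal sum of $P_YV_j$ and $Y\cap V_j^\perp$. Write $y\in Y$ accordingly as $P_Yv'+y'$ with $v'\in V_j$. By \eqref{eq:nearY} with $t=0$, we have $\|v'-P_Yv'\|\le\theta\|v'\|$, and hence $\|v'\|\le2\|P_Yv'\|\le2\|y\|$. Since $v'+y'\in V_{j+1}$, we obtain $\dist(y,V_{j+1})\le2\theta\|y\|$. Taking $y=P_Ye^{-tA_0}v$ and adding \eqref{eq:nearY} gives (ii).

\emph{The distance.} We have $A_0^qb(A_0)g=c_0(b\,\Omega)(A_0)g_0$. By \eqref{eq:cost}, the projection of $(b\,\Omega)(A_0)g_0$ onto $V_n$ is $\mathcal K_n\mu$ with
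\[
\|\mu\|_{L^2}\le M_n\sup_{z>\Lambda}|b(z)\Omega(z)|\le(L/\eta)^n
\]
for small $\eta$. By the choice of $\sigma'$, the distance in (iii) is at least $\frac12c_0e^{-(1+3\delta)n\gamma_q}$. This implies (iii) for small $\eta$.
\end{proof}

\subsection{Analysis of an arbitrary method}

\begin{thm}\label{thm:lower}
Consider Problem $q$, with $\Lambda>0$ if $q=0$ and $\Lambda\ge0$ if $q=1$. There is a constant $c_1=c_1(\Lambda)>0$ such that, for every $\delta>0$, all $\eta<\eta_0(\Lambda,\delta)$ and all $n\ge1$,
\[
\mathcal E_q(n,\eta)\ge\max\big\{c_1\eta,\ e^{-(1+\delta)n\gamma_q}\big\}.
\]
\end{thm}

\begin{proof}
We begin with the second bound. Fix a method, and take $A_0$, $g$ and $V_j$ from Lemma \ref{lem:chain}. Let $P_j$ be the orthogonal projection onto $V_j$, and put $w^\circ=A_0^qb(A_0)g$. Let $U\in\R^{D\times D_0}$ be uniformly distributed among the matrices with orthonormal columns, independently of the seed. We run the method on
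\[
A=UA_0U^*+(\Lambda+1)(I-UU^*)
\]
with data $Ug$ and, if $q=1$, $AUg=UA_0g$. The solution is $Uw^\circ$.

Consider first an auxiliary run, in which the shots of round $j$ are answered by Duhamel's formula with $e^{-tA}$ replaced by
\[
E_j(t)=UP_je^{-tA_0}P_{j-1}U^*+e^{-t(\Lambda+1)}(I-UP_{j-1}U^*).
\]
This operator depends on $U$ only through $UP_j$, and the data depend only on $UP_0$. By induction, the inputs of round $j$ are functions of $UP_{j-1}$ and the seed. The output is a function of $UP_n$ and the seed.

We claim that these answers are likely to be admissible. Put $B_j=(I-P_{j-1})U^*$. Then
\[
e^{-tA}-E_j(t)=U(I-P_j)e^{-tA_0}P_{j-1}U^*+U\big(e^{-tA_0}-e^{-t(\Lambda+1)}I\big)B_j .
\]
By (ii), the answer to the shot $(\alpha,\beta)$ therefore satisfies \eqref{eq:tol} provided that
\begin{equation}\label{eq:good}
\|B_j\alpha\|+\|B_j\beta\|_{L^1}\le\frac\eta4\big(\|\alpha\|+\|\beta\|_{L^1}\big).
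\end{equation}
Condition on $UP_{j-1}$ and the seed. Then $U$ maps each unit vector of $V_{j-1}^\perp$ to a uniformly distributed unit vector of $(UV_{j-1})^\perp$. Hence, for every fixed $v\in\R^D$,
\[
\mathbb E\|B_jv\|^2\le\frac{D_0}{D-D_0}\|v\|^2 .
\]
By Fubini's theorem and Markov's inequality, \eqref{eq:good} fails with probability at most $4\eta^{-1}\sqrt{D_0/(D-D_0)}$. There are at most $nP$ shots. So for large $D$, all answers are admissible with probability at least $3/4$.

Next, $U'=U(2P_n-I)$ has the same distribution as $U$, and $U'P_n=UP_n$. The auxiliary runs for $U$ and $U'$ thus give the same output, while $\|Uw^\circ-U'w^\circ\|=2\dist(w^\circ,V_n)$. Hence the auxiliary run has error at least $\dist(w^\circ,V_n)$ with probability at least $1/2$.

Now let the solver give the auxiliary answer whenever it is admissible, and the exact trajectory otherwise. This solver is admissible, and with probability at least $1/4$ the error is at least $\dist(w^\circ,V_n)$. By (iii), for some $U$ the expected error is at least $\frac14e^{-(1+4\delta)n\gamma_q}$. This exceeds $e^{-(1+5\delta)n\gamma_q}$ for small $\eta$. Since $\delta$ may be taken arbitrarily small, the second bound follows.

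For the first bound, let $e_1=(1,0)^*$ and
\[
A_s=\begin{pmatrix}\Lambda+2&1\\1&s\end{pmatrix},\quad s>\Lambda+2,\qquad g=\frac{e_1}{\Lambda+4}.
\]
The eigenvalues exceed $\Lambda+1$, and the data do not depend on $s$. Put $F(z)=b(z)$ if $q=0$, and $F(z)=zb(z)-z=z/(e^z-1)$ if $q=1$. Up to a vector independent of $s$, the solution is $F(A_s)g$. The second component of $F(A_s)e_1$ is the divided difference of $F$ at the two eigenvalues. As $F$ is bounded and strictly decreasing on $[\Lambda+1,\infty)$, this component is nonzero and tends to zero as $s\to\infty$. So its derivative is nonzero at some $s_0$. For small $\eta$, the solutions for $s_0$ and $s_0+\eta$ then differ by at least $2c_1\eta$. But $\|e^{-tA_{s_0}}-e^{-tA_{s_0+\eta}}\|\le\eta$ for $t\le1$, so the exact solver for the first matrix is admissible for both. One of the two expected errors is at least $c_1\eta$.
\end{proof}

\begin{rmk}\label{rmk:count}
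Fix $C'\ge C+1$, with $C$ from Theorem \ref{thm:upper}. By Theorems \ref{thm:upper} and \ref{thm:lower}, the least $n$ with $\mathcal E_q(n,\eta)\le C'\eta$ is $(1+o(1))L/\gamma_q$, where
\[
\frac L{\gamma_0}=\sqrt{\frac{\pi L}{8\Lambda}},\qquad
\frac L{\gamma_1}=\sqrt{\frac{\pi L}{4\big(\Lambda+\sqrt{\Lambda^2+4\pi^2}\big)}}\le\sqrt{\frac L8}.
\]
Randomization, source terms and parallel shots do not change these constants. The method for Problem 1 with $\Lambda=0$ needs no spectral information, so the bound $(1+o(1))\sqrt{L/8}$ is uniform in $A$ and $T$.
\end{rmk}

\section{Application to finite differences}\label{sec:fd}

We return to the original time scale. Let $A_h$ be a symmetric positive definite difference matrix for \eqref{eq:pde} with mesh size $h=1/N$, and let $p_h=b(TA_h)A_hg$. We first check that the Crank--Nicolson scheme used in \cite{AA} satisfies \eqref{eq:tol} when its steps are graded.

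\begin{lem}\label{lem:CN}
Let $0<\theta\le1/2$ and $\rho=\|A_h\|$. Put $t_0=0$ and $t_{l+1}=\min\{T,\,t_l+\theta\max(t_l,1/\rho)\}$. For shots without source, the Crank--Nicolson scheme on these $O(\theta^{-1}\ln(2+T\rho))$ steps, with linear interpolation, has tolerance $C\theta^2$. The constant $C$ is absolute.
\end{lem}

\begin{proof}
Consider an eigenvalue $z\le\rho$, and put $z_l=z(t_{l+1}-t_l)\le\theta\max(zt_l,1)$. As long as $zt_l\le1/\theta$, we have $z_l\le1$, and the amplification factor is $e^{-z_l-\epsilon_l}$ with $0\le\epsilon_l\le z_l^3$. The error at $t=t_{l+1}$ is then at most $e^{-zt}zt\,\theta^2\max(zt,1)^2\le C\theta^2$. Interpolation adds at most $z_l^2e^{-zt_l}\le C\theta^2$. From the first node with $zt_l>1/\theta$ onwards, the exact and the computed solutions both have modulus at most $e^{-1/\theta}\le\theta^2$.
\end{proof}

Call a shooting method a \emph{span method} if its initial values, the values of its sources, and its output lie in the span of $g$, $A_hg$ and the states returned in earlier rounds. The coefficients may depend on $A_h$ in any way. Filtered shooting is a span method.

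\begin{thm}\label{thm:fd}
\begin{itemize}
\item[(a)] Given $g$ and $A_hg$, filtered shooting with the solver of Lemma \ref{lem:CN} and $\theta=h$ computes $Tp_h$ with error at most $Ch^2(\|g\|+T\|A_hg\|)$ in $(\frac12+o(1))\sqrt{\ln N}$ shots as $N\to\infty$. This is uniform in $d$, $T$ and the coefficient $a$.
\item[(b)] Let $A_h$ be the standard difference Laplacian on $(0,1)^d$, and let $\delta>0$. For all $\eta<\eta_0(\delta)$ and $n\ge1$, there are $h$, $T$, a vector $g$ with $\|g\|+T\|A_hg\|\le1$, and a solver of tolerance $\eta$, for which every span method with $n$ rounds misses $Tp_h$ by at least $e^{-(1+\delta)n\sqrt{8L}}$.
\end{itemize}
\end{thm}

\begin{proof}
For (a), apply Theorem \ref{thm:upper} with $q=1$, $\Lambda=0$ and $L=2\ln N+O(1)$.

For (b), take $T=h$. The eigenvalues $4h^{-1}\sum_{l=1}^d\sin^2(\pi j_lh/2)$ of $TA_h$ become dense in $(0,\infty)$ as $h\to0$. For small $h$, the measure $\sigma'$ in the proof of Lemma \ref{lem:chain}, with $q=1$ and $\Lambda=0$, can therefore be supported on them. Then $A_0$ is the restriction of $TA_h$ to an invariant subspace. In round $j$, let the solver project the exact trajectory onto $V_j$ if the inputs lie in $V_{j-1}$, and answer exactly otherwise. It is admissible by (ii). By (i) and induction, the output of a span method lies in $V_n$. The claim follows from (iii), after renaming $\delta$.
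\end{proof}

\begin{rmk}
The results count consecutive forward solves, not arithmetic operations. They are asymptotic in $\eta$, assume exact arithmetic outside the solver, and have not been tested numerically. The lower bounds concern the worst solver of a given tolerance. They do not exclude faster methods that exploit the error structure of a particular scheme, or the discreteness of the spectrum for one fixed coefficient $a$ and one fixed $T$.
\end{rmk}

\begin{thebibliography}{99}

\bibitem{AG} L.~Aceto and L.~Gemignani, \emph{Computing the action of the generating function of Bernoulli polynomials on a matrix with an application to non-local boundary value problems}, arXiv:2406.01437, 2024.

\bibitem{AA} D.~Arjmand and M.~Ashyraliyev, \emph{Efficient low rank approximations for parabolic control problems with unknown heat source}, arXiv:2302.07603, 2023.

\bibitem{BEG} P.~Boito, Y.~Eidelman and L.~Gemignani, \emph{Computing the reciprocal of a $\phi$-function by rational approximation}, arXiv:1801.04573, 2018.

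\bibitem{BG} H.~J.~Brown and Y.~Grabovsky, \emph{On feasibility of extrapolation of completely monotone functions}, SIAM J. Math. Anal. 56 (2024).

\bibitem{CDHS} Y.~Carmon, J.~C.~Duchi, O.~Hinder and A.~Sidford, \emph{Lower bounds for finding stationary points I}, Math. Program. 184 (2020).

\bibitem{DEM} M.~Derezi\'nski, E.~N.~Epperly and R.~A.~Meyer, \emph{The matrix-vector complexity of $Ax=b$}, arXiv:2602.04842, 2026.

\bibitem{Hackbusch} W.~Hackbusch, \emph{Fast numerical solution of time-periodic parabolic problems by a multigrid method}, SIAM J. Sci. Statist. Comput. 2 (1981).

\bibitem{Nemirovsky} A.~S.~Nemirovsky, \emph{Information-based complexity of linear operator equations}, J. Complexity 8 (1992).

\bibitem{Plaskota} L.~Plaskota, \emph{Noisy Information and Computational Complexity}, Cambridge University Press, 1996.

\bibitem{POV} A.~I.~Prilepko, D.~G.~Orlovsky and I.~A.~Vasin, \emph{Methods for Solving Inverse Problems in Mathematical Physics}, Marcel Dekker, 2000.

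\bibitem{Trefethen} L.~N.~Trefethen, \emph{Quantifying the ill-conditioning of analytic continuation}, BIT 60 (2020).

\bibitem{Vab} P.~N.~Vabishchevich, \emph{Iterative computational identification of a spacewise dependent the source in a parabolic equations}, arXiv:1604.04443, 2016.

\bibitem{WS} B.~Woodworth and N.~Srebro, \emph{Tight complexity bounds for optimizing composite objectives}, Advances in Neural Information Processing Systems 29, 2016.

\end{thebibliography}

\end{document}
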